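# Swap descent in the randomly perturbed median location problem: hardness from the greedy start and a Pareto–lexicographic gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study swap descent for the $p$-median problem with $m$ facilities and $n$ clients when every cost is perturbed at random. We construct instances with costs in $[1,2]$ on which steepest descent from the greedy solution makes at least $2^{(m+n)^c}$ swaps with high probability, where $c>0$ is a constant. The perturbations are independent, identically distributed, of mean zero, and bounded by a small absolute constant. Neither the initial solution nor the moves are chosen by an adversary who sees the noise. Under the same noise, predicting the outcome is PSPACE-hard with respect to randomized reductions.

For $s$ criteria and independent bounded costs with densities at most $\phi$, the longest Pareto descent has expected length at most $2^{O(\sqrt m)}(ns)^2\phi$. The longest lexicographic descent can have length $2^{\Omega(m)}$ with two criteria and uniform noise of constant size.

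**Keywords:** median problem, multicriteria problem, initial data perturbations, local search, steepest descent, smoothed analysis, Pareto principle, lexicographic principle.

## 1. Introduction

The costs in a location model come from measurements and forecasts, so one needs to know which features of the model survive errors in the data. Stability analysis asks this about optimal solutions (see, e.g., [1–3]). Emelichev, Karelkina and Nikulin [1] characterized the stable Pareto and lexicographic optima of the multicriteria median problem, and proposed using their apparatus to analyze location algorithms under uncertainty. Their criteria expose a peculiarity of this problem: two different solutions can remain exactly tied under every small perturbation.

The standard heuristic for the median problem repeatedly exchanges an open facility for a closed one [4–6]. A common version starts from the greedy solution and always makes the best exchange. For exact data, swap descent can take exponentially many steps (see [7, 8]). Such runs need exponentially small improvements, which one would expect noise to destroy. Smoothed analysis [9] has confirmed this expectation for many other heuristics (see, e.g., [10–13]).

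The closest negative result is due to Michel and Scott [14]. Using Lueker's theorem on random subset sums [15], they found improving sequences of length $2^{\Omega(\sqrt n)}$ for the 3-FLIP heuristic on perturbed Max-Cut instances with $n$ vertices. Their sequences are chosen with knowledge of the noise. They observe that the greedy pivot rule avoids these sequences, and they leave specific rules open. Christ and Yannakakis [16] proved smoothed lower bounds for specific rules in policy iteration. There, products of probabilities supply tiny quantities that survive perturbation. The median objective, a sum of matrix entries, has no such products.

Here we show that, on suitable instances, steepest descent from the greedy solution makes at least $2^{(m+n)^c}$ swaps despite i.i.d. mean-zero noise of small constant size (Theorem 1). Its outcome is also PSPACE-hard to predict (Theorem 2). The instance makes the descent measure the noise and cancel it. Cancelling the noise to accuracy about $2^{-r}$ permits a computation of $2^r$ steps, and that computation is used to cancel the noise more accurately. The persistent ties of [1] keep the measuring mechanism from disturbing what it measures.

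The same ties separate the two optimality principles. Noise of bounded density limits all Pareto descents to subexponential expected length, whereas some lexicographic descents can keep length $2^{\Omega(m)}$ (Theorems 3 and 4). Short examples illustrate the constructions.

## 2. Basic definitions and notations

We follow the notation of [1]. Put $N_m=\{1,\dots,m\}$. The entry $a_{ijk}$ of $A\in\mathbf R^{m\times n\times s}$ is the cost of serving client $j$ from site $i$ under criterion $k$. A solution is a set $t\subseteq N_m$ of $p$ open sites, and

$$f_k(t,A)=\sum_{j\in N_n}\min_{i\in t}a_{ijk},\qquad k\in N_s.$$

For $s=1$ we omit $k$. A *swap* closes one site and opens another.

**Definition 1.** A sequence of swaps is a *Pareto descent* if every swap decreases some criterion and increases none. It is a *lexicographic descent* if every swap lexicographically decreases $(f_1,\dots,f_s)$.

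**Definition 2.** Let $s=1$. The *greedy solution* is obtained by opening $p$ sites one at a time, each minimizing the resulting cost. *Steepest descent* repeatedly makes the swap that decreases the cost most, and stops when no swap decreases it. Ties are broken by smallest indices.

**Definition 3.** An *$\varepsilon$-noise* is a random perturbing matrix $A'$ whose entries are independent, have a common law on $[-\varepsilon,\varepsilon]$, and have mean zero.

Throughout, $R$ is a sufficiently large integer, and "polynomial" means bounded by a fixed power of $R$. We put $K=C_0R$, where $C_0$ is a large even constant. The symbol $\Pr_z$ refers to a uniform $z=(z_0,\dots,z_K)\in\{-1,1\}^{K+1}$. For $U\subseteq N_K$ write $w_U(z)=\sum_{h\in U}w_hz_h$. Let $\mathcal U$ consist of $N_K$, its two halves, and the halves with one element deleted.

**Definition 4.** A vector $w\in[-1/3,1/3]^K$ is *spread* if, for every $U\in\mathcal U$ and every interval $I$ of length $|I|\ge2^{-3R}$,

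$$\Pr\nolimits_z(w_U(z)\in I)\le|I|,\qquad\text{and}\qquad \Pr\nolimits_z(w_U(z)\in I)\ge|I|/K\ \text{ if } I\subseteq[-2,2].$$

A *form* is a function $L(z)=\theta+z_0+\sum_{h\in N_K}w_hz_h$. It is *admissible* if $|\theta|\le1/3$ and $w$ is spread. We write $\|L-L'\|$ for the sum of the absolute differences of all coefficients, including $\theta$.

## 3. Properties

Properties 1–3 show how to tune an unknown form by observing its signs. The first uses a Fourier argument familiar from number partitioning [17].

**Property 1.** *Let $w_1,\dots,w_K\in[-1/3,1/3]$ be independent, and suppose*

$$\mathbf E\cos(2\omega w_h)\le\cos(1/32)\qquad\text{for }1/3\le|\omega|\le2^{4R}.\tag{1}$$

*If $C_0$ is large enough, then $w$ is spread with probability at least $1-2^{-2R}$.*

**Proof.** For $U\in\mathcal U$ put $\varphi(\omega)=\prod_{h\in U}\cos(\omega w_h)$. In the range of (1), the Cauchy–Schwarz inequality gives $\mathbf E|\varphi(\omega)|\le\cos(1/64)^{K/2-1}$. By Markov's inequality, for large $C_0$ the following holds for all $U$ with the required probability:

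$$\int_{1/3\le|\omega|\le2^{4R}}|\varphi(\omega)|\,d\omega\le2^{-R}.$$

Put $g(x)=\frac1{2\pi}\int_{-1/3}^{1/3}\varphi(\omega)\cos(\omega x)\,d\omega$. Then $|g|\le1/(3\pi)$. For $|x|\le2$ the integrand is nonnegative, and it is at least $1/4$ when $|\omega|\le K^{-1/2}$. So $g\ge1/(4\pi\sqrt K)$ on $[-2,2]$.

By Selberg's construction (see [18]), there are continuous functions $\psi^-\le\mathbf 1_I\le\psi^+$ with $\|\psi^\pm-\mathbf 1_I\|_1=2\pi2^{-4R}$ whose transforms $\int\psi^\pm(x)e^{-i\omega x}dx$ vanish for $|\omega|>2^{4R}$. Fourier inversion gives

$$\mathbf E_z\psi^\pm(w_U(z))=\int\psi^\pm g+O(2^{-R}\|\psi^\pm\|_1)=\int_Ig+O(2^{-R}|I|).$$

Both bounds in Definition 4 follow. ∎

The next proof uses a random shift, as in linearity testing [19].

**Property 2.** *Let $L$ be admissible and $2^{-2R}\le D\le K$. If a form $L'$ satisfies $\|L'-L\|\le2D$ and $\Pr_z(L(z)L'(z)<0)\le D/K^5$, then $\|L'-L\|\le D/4$.*

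**Proof.** Put $\gamma=D/(100K)$ and write $L'-L=e=\theta'+\sum_{h\in N_K}e_hz_h$. Note that $e$ does not involve $z_0$. Fix $h\in N_K$ and signs $z_h$ and $\sigma$. Let $U,V$ be the halves of $N_K$ with $h$ removed, and put $c=\theta+w_hz_h-3\sigma\gamma$. Then $|c|<1$.

We choose the other coordinates at random. Take $a$ uniformly in $[-1,1)$, and let $b\in[-1,1)$ be the number for which $a+b+c$ is an odd integer. This integer is $\pm1$, and we put $z_0=-(a+b+c)$. Choose the coordinates in $U$ uniformly subject to $|w_U(z)-a|\le\gamma$. Independently choose those in $V$ uniformly subject to $|w_V(z)-b|\le\gamma$. Then

$$\gamma\le\sigma L(z)\le5\gamma.$$

Both $a$ and $b$ are uniform, whatever $c$ is. Hence $\mu=\mathbf E(e_U(z)+e_V(z))$ depends on neither $z_h$ nor $\sigma$.

Since $w$ is spread, any given point is produced with probability at most

$$\gamma\cdot2^{-(K-1)}\Big(\frac K{2\gamma}\Big)^2=\frac{K^2}\gamma\,2^{-(K+1)}.$$

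So $L(z)L'(z)<0$ has probability at most $100/K^2$. On this event $\sigma e(z)\ge-2D$, and otherwise $\sigma e(z)\ge-5\gamma$. Taking expectations,

$$\sigma(\theta'+e_hz_h+\mu)\ge-5\gamma-200D/K^2\ge-6\gamma.$$

The four choices of signs give $|e_h|\le6\gamma$ and $|\theta'+\mu|\le6\gamma$. As $h$ was arbitrary, $|\mu|\le6K\gamma$. Therefore $\|e\|\le18K\gamma<D/4$. ∎

A *sign oracle* for $L$ is a fixed function $\sigma(z)\in\{-1,1\}$ with $\sigma(z)L(z)\ge0$. The following algorithm combines margin-based active learning [20] with isolation by hashing [21].

**Property 3.** *Let $2^{-2R}\le\delta\le1/3$, and let $\tau\in[-1/3,1/3]$ be a multiple of $2^{-3R}$. Given a sign oracle for an unknown admissible form $L$, a randomized algorithm finds $z$ with $|L(z)-\tau|\le3\delta$ with probability at least $1-2^{-2R}$. It takes polynomial time apart from polynomially many "scans". A scan is a deterministic computation without the oracle, using polynomial space and time $\mathrm{poly}(R)/\delta$. The polynomials do not depend on $\delta$.*

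**Proof.** We maintain a form $\hat L$ and a number $D$ with $\|\hat L-L\|\le D$. Initially $\hat L=z_0$ and $D=K$.

For $\tau'\in\{0,\tau\}$, the *band* $\{z:|\hat L(z)-\tau'|\le2D\}$ has measure at most $6D$. Let $\kappa\ge0$ be the largest integer with $(2^\kappa-1)6D\le1/2$. Draw a uniformly random affine map $\mathbf F_2^\kappa\to\mathbf F_2^{K+1}$, and regard its values as sign vectors. A scan goes through these values and returns the first one in the band, if there is one.

The values are uniform and pairwise independent. For a subset $X$ of the band, a given value therefore lies in $X$ and is the only one in the band with probability at least $\Pr_z(X)/2$. Since $2^\kappa>1/(24D)$, the scan returns a point of $X$ with probability at least

$$\Pr\nolimits_z(X)/(48D).\tag{2}$$

While $D>\delta$, perform the following round. Make $K^8$ independent scans with $\tau'=0$, and query the oracle at the returned points. By linear programming, find a form $L'$ with $\|L'-\hat L\|\le D$ and $\sigma(z)L'(z)\ge0$ at these points. The form $L$ is feasible.

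For any form $L'$ within distance $D$ of $\hat L$, the set $\{z:L(z)L'(z)<0\}$ lies in the band. There are $2^{O(K^2)}$ such sets, since $2^{K+1}$ hyperplanes in $\mathbf R^{K+1}$ have that many sign patterns. By (2), the scans hit all of them that have measure above $D/K^5$, except with probability $2^{O(K^2)}e^{-K^3/48}$. The set belonging to the computed $L'$ is not hit. Property 2 thus gives $\|L'-L\|\le D/4$. Round the coefficients of $L'$ to multiples of $2^{-3R}$ to obtain the new $\hat L$, and halve $D$.

After $O(R)$ rounds, $\delta/2<D\le\delta$. Make $K^8$ scans with $\tau'=\tau$. The band contains $\{z:|L(z)-\tau|\le D\}$, which has measure at least $2D/K$. By (2), some scan returns a point, except with probability $e^{-K^7/24}$. Any returned point satisfies $|L(z)-\tau|\le3D$. ∎

Next we build a polynomial whose descent performs $2^r$ steps of a computation and needs absolute accuracy only $2^{-r}/\mathrm{poly}(R)$. Chains in which each link drives the next several times also underlie known worst-case examples (see [14]).

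Let $\ell$ be polynomial. Let $\Psi:\{0,1\}^\ell\to\{0,1\}^\ell$ be a map in which each output bit depends on at most $d_0$ input bits, where $d_0$ is a constant. Put $d=d_0+6$.

**Property 4.** *There is $\eta>0$ with $1/\eta$ polynomial such that the following holds for $1\le r\le R$. In polynomial time one can construct a polynomial $E_r=\sum_{1\le|J|\le d}c_J\prod_{v\in J}x_v$ with $|c_J|\le1/3$, whose binary variables form $r+1$ "wheels" and four $\ell$-bit registers. Let the coefficients of $\tilde E_r$ satisfy*

$$|\tilde c_J-c_J|\le\eta(|c_J|+2^{-r}),\qquad1\le|J|\le d.\tag{3}$$

*Start with all wheels at zero and a word $X$ in every register. Then every maximal sequence of single-bit flips decreasing $\tilde E_r$ brings the wheels to a fixed final position. When this first happens, at least $2^r$ flips have been made and the first register holds $\Psi^{2^r}(X)$.*

We call $E_r$ the $r$-th *engine*.

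**Proof.** Each wheel $W_i\in\mathbf Z_8$, $0\le i\le r$, is stored in three bits by a cyclic Gray code. A flip changes it by $\pm1$ or $\pm3$, and both changes $\pm1$ are available. Define the *lags*, modulo 8, by

$$\lambda_0=2-W_0,\qquad\lambda_i=2W_{i-1}-W_i.$$

The final position is the one where all lags vanish. Put $g(\lambda)=\lambda$ for $\lambda\in\{0,1,2\}$, and $g(\lambda)=10$ otherwise.

The registers are $X^1,X^2,Y^1,Y^2$. Writing $|\cdot-\cdot|$ for Hamming distance, put $\alpha=|Y^1-\Psi(X^1)|+|Y^2-\Psi(X^1)|$. The *phase* is $W_r\bmod4$. Define

$$B=\frac\alpha{4\ell}+10|X^1-X^2|\ \text{ in phase 0},\qquad B=10\alpha+10|X^1-X^2|\ \text{ in phase 1}.$$

In phases 2 and 3 use the same expressions with $X$ and $Y$ interchanged. With $\rho=2+1/R$, let

$$E=\sum_{i=0}^r\rho^{r-i}g(\lambda_i)+B.$$

This function has degree at most $d$. Call a state *good* if all lags are in $\{0,1,2\}$ and the summands of $B$ with factor 10 vanish. The initial state is good, and $B\le1/2$ in every good state. Consider a flip from a good state.

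*Case 1: wheel $i<r$.* If a lag leaves $\{0,1,2\}$, then $E$ increases by at least $2\rho^{r-i-1}$. Otherwise the wheel moves by $\pm1$ and $E$ changes by $\mp\rho^{r-i-1}/R$. The forward move stays good exactly when $\lambda_i>0$ and $\lambda_{i+1}=0$. It lowers $\lambda_i$ by one and raises $\lambda_{i+1}$ by two.

*Case 2: wheel $r$.* A move by $+1$ to a good state decreases $E$ by at least $1/2$. Every other move increases it by at least $1/2$. The decreasing move exists exactly when $\lambda_r>0$ and $\alpha=0$, with $\alpha$ taken for the current phase.

*Case 3: a register bit.* In phase 0, flipping a bit of $Y^1$ or $Y^2$ changes $E$ by $\pm1/(4\ell)$, and it decreases $E$ exactly when it decreases $\alpha$. All other register flips in phases 0 and 1 increase $E$ by at least 9. Phases 2 and 3 are symmetric.

Thus descent on $E$ stays in good states. It cannot stop while some lag is positive, as one sees by taking the last such lag. When all lags first vanish, wheel $i$ has advanced $2^{i+1}$ times. Every two advances of wheel $r$ apply $\Psi$ once, so $X^1=\Psi^{2^r}(X)$.

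It remains to check robustness. Monomials containing a bit of wheel $i<r$ have coefficients $O(\rho^{r-i})$. Monomials containing any other given variable have coefficients $O(\ell)$. Hence every flip above changes $E$ by $\Omega((1+c^*)/(R\ell^2))$ in absolute value, where $c^*$ is the largest absolute coefficient involving the flipped variable.

Drop the constant term and multiply by $2^{-r}/(C\ell)$ to obtain $E_r$. Since $\rho^r<2^{r+1}$, a large constant $C$ ensures $|c_J|\le1/3$. In the new scale, each change has size $\Omega((2^{-r}+c^*)/(R\ell^3))$. There are polynomially many sets $J$, so for a suitable inverse polynomial $\eta$, condition (3) preserves the sign of every such change. ∎

Finally we pass to cost matrices. Consider $q$ variables with values in $\{0,1,*\}$, where $q$ is polynomial. A *term* is a function $\chi(x)F(x_u)$. Here $\chi$ is the indicator that at most $d$ variables, the *gate*, take prescribed values. The *target* $x_u$ is another variable, and $F$ is the *payoff*. A term is *active* if $\chi(x)=1$. The gate may be empty.

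**Property 5.** *Put $\varepsilon=1/(10(d+4))$. Take polynomially many terms with polynomially bounded rational payoffs, an assignment $x^0$, and an inverse polynomial $\zeta\le1$. In polynomial time one can construct $p$ and $A\in[1,2]^{m\times n}$, with a solution $t(x)$ for each assignment $x$, so that swaps between these solutions are exactly the changes of one variable. For every $\varepsilon$-noise $A'$, with probability at least $1-2^{-2R}$:*

*(i) the greedy solution for $A+A'$ is $t(x^0)$;*

*(ii) every swap from some $t(x)$ to a solution not of this kind increases the cost;*

*(iii) up to a positive factor and an additive constant, $f(t(x),A+A')$ equals*

$$\sum_{\text{terms}}\Big(\chi(x)\,(F+F')(x_u)+G(x)\Big)+\sum_vG_v(x_v),\tag{4}$$

*where each $G$ depends only on the gate variables of its term, and the maximum norms of all $F',G,G_v$ sum to at most $\zeta$.*

*Once the bound on the payoffs is fixed, the dimensions of $A$ and the dependence of $F',G,G_v$ on $A'$ are unaffected by the payoffs.*

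The important point in (4) is that an inactive term does not depend on its target at all, even after perturbation. This is a persistent tie of the kind described in [1].

**Proof.** Dividing the payoffs and $\zeta$ by a polynomial, assume $|F|\le1/4$. Put $M=d+4$. We use costs in $[0,M]$ and noise bounded by $1/10$, and apply the map $a\mapsto1+a/M$ at the end.

Each variable has three sites, one per value. There are two further sites $o,o'$. Put $p=q+2$, and let $t(x)$ consist of $o$, $o'$ and the sites selected by $x$. We describe *types* of clients, each taken in $Q$ copies. Unspecified costs equal $M$.

Consider a term with $c$ gate variables and prescribed values $\beta^0$. For each $\beta\in\{0,1,*\}^c$ and $b\in\{0,1,*\}$ create a type with these costs:

- $l$ at the two sites of the $l$-th gate variable other than $\beta_l$, for $l\le c$;
- if $\beta\ne\beta^0$, cost $c+4/3$ at $o$;
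- if $\beta=\beta^0$, cost $c+1$ at the two sites of the target other than $b$, and $c+2+F(b)$ at $o$.

Under $t(x)$, a type whose $\beta$ differs from the current gate values pays the index of the first difference. By symmetry these payments have a constant sum. The other three types pay $3c+4+\chi(x)F(x_u)$ in total.

Let $n_0$ be the number of types so far, and put $H_1=2Mn_0$ and $H=100qH_1$. Add the following:

- for each variable, $H$ types with cost 0 at its sites and 2 at $o$;
- for each variable, $H_1$ types with cost 0 at $o'$, 1 at its initial site (given by $x^0$), and 2 at $o$;
- $H$ types with cost 0 at $o'$ and 1 at $o$;
- types with cost 0 at $o$, ten times as many as all other types together.

Let $n_1$ be the total number of types. By Hoeffding's inequality, a polynomial $Q$ ensures the following with the required probability: for every site and type, the mean perturbation over the $Q$ copies is at most $\zeta/(2n_1)$ in absolute value.

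Suppose that $o$ and at most one site of each variable are open. Then each client has a unique cheapest open site, with a gap of at least $3/4$, so noise does not change the serving site. In particular, noise changes $f/Q$ by at most $1/2$. Under $t(x)$, the serving site of a client of a term is determined by the gate variables. The only exceptions are the three types with $\beta=\beta^0$ when the term is active, whose serving sites are determined by the target. Collecting the mean perturbations gives (iii) and the last assertion.

For (i), the greedy algorithm first opens $o$, because of the last family of types. Suppose that $o$ and some initial sites are open. Divided by $Q$, the gain from opening one more site is:

- at least $2H+H_1-1$ for the initial site of a variable with no open site;
- at most $2H+Mn_0+1$ for another site of such a variable;
- between $H-1$ and $H+2qH_1+1$ for $o'$;
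- at most $H/5+Mn_0$ for a second site of a variable.

So all initial sites are opened, and then $o'$.

A swap in (ii) opens a second site of a variable, which gains at most $(H/5+Mn_0)Q$. It closes $o$, $o'$ or the only open site of another variable, which loses at least $4HQ/5$. ∎

## 4. Lower and upper bounds

**Theorem 1.** *There are constants $\varepsilon,c>0$ with the following property. For every law of $\varepsilon$-noise there are arbitrarily large matrices $A\in[1,2]^{m\times n}$, numbers $p$ and solutions $t^0$ such that, with probability at least $1-2^{-(m+n)^c}$, the greedy solution for $A+A'$ is $t^0$ and steepest descent from it makes at least $2^{(m+n)^c}$ swaps.*

**Theorem 2.** *For the same $\varepsilon$, a randomized polynomial-time algorithm transforms a quantified Boolean formula $\Phi$ into a matrix $A\in[1,2]^{m\times n}$, a number $p$ and a site $i$ with the following property. For every $\varepsilon$-noise, with probability at least $1-2^{-|\Phi|}$ over the transformation and the noise, steepest descent on $A+A'$ from the greedy solution ends with $i$ open if and only if $\Phi$ is true.*

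The perturbed costs lie in $[0.9,2.1]$. They therefore satisfy $a_{ij}\le a_{ij'}+a_{i'j'}+a_{i'j}$, so the instances are metric.

**Proof of Theorems 1 and 2.** Take $R\ge|\Phi|^2$, sufficiently large. Fix a Turing machine that, according to its input, either performs a scan from Property 3 or evaluates $\Phi$. Both tasks use polynomial space, and the second takes at most $2^R$ steps. Encode configurations cell by cell in $\ell$ bits, and let $\Psi$ perform one step, leaving halting configurations unchanged. Each output bit depends on a constant number of input bits. This fixes $d$, $\varepsilon$ and $\eta$. We may assume $\eta\le2^{-d}/100$.

We describe a collection of terms and apply Property 5 with $\zeta=\eta$. By that property, it suffices to follow steepest descent on (4) under changes of one variable.

*Step 1. The device.* Take separate variables for the engines $E_1,\dots,E_R$, allowing them the extra value $*$. For each nonempty set $J$ of at most $d$ variables of one engine, introduce a *bank* of *switches* $z_{J,0},\dots,z_{J,K}$. We call the two ordinary values of a switch $-1$ and $1$.

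Each switch is the target of a term with gate "$x_v=1$ for all $v\in J$" and payoff $u_{J,h}z_{J,h}$, taken as zero at $*$. Here $u_{J,0}=1$. The other $u_{J,h}$ are independent and uniform on $\{j/(4\Lambda):0\le j<\Lambda\}$, where $\Lambda=2^{5R}$.

Engine variables and switches are the *device variables*. Let $b$ be their number. Each is also the target of a term with empty gate that pays $4b$ at $*$ and zero otherwise.

The remaining terms, introduced in Step 3, are called *control terms*. Their gates contain no device variables. Suppose that no device variable equals $*$ and that no control term with target $x_v$ is active, where $x_v$ belongs to engine $r$. By (4), flipping $x_v$ then changes the cost by exactly the change in

$$\tilde E_r(x)=\sum_JL_J(z_J)\prod_{v'\in J}x_{v'},\qquad L_J(z)=\theta_J+\sum_{h=0}^K(u_{J,h}+\xi_{J,h})z_h.\tag{5}$$

The numbers $\theta_J$ and $\xi_{J,h}$ depend only on $A'$, and satisfy $|\theta_J|\le2^d\zeta\le1/100$ and $|\xi_{J,h}|\le\zeta$.

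Condition on $A'$. We check (1) for $w_h=(u_{J,h}+\xi_{J,h})/(1+\xi_{J,0})$. Put $\omega'=|\omega|/(1+\xi_{J,0})$, so that $1/4\le\omega'\le\Lambda$. It suffices to bound

$$\big|\mathbf Ee^{2i\omega'u_{J,h}}\big|=\frac{|\sin(\omega'/4)|}{\Lambda\sin(\omega'/(4\Lambda))}.$$

For $\omega'\ge4\pi$ this is at most $2\pi/\omega'\le1/2$. For $\omega'\le4\pi$, pairing $j$ with $j+\Lambda/2$ bounds it by $\cos(\omega'/8)\le\cos(1/32)$. By Property 1 we may assume that these vectors $w$ are spread for all banks.

*Step 2. The program.* We describe a polynomial-time program that uses the device through two kinds of calls. Each call begins by setting all device variables.

- A *query* sets one engine variable to $*$ and all other device variables to ordinary values. It returns the cheaper ordinary value of that variable, with a fixed rule for ties.
- A *run* puts an engine in a starting state of Property 4 and keeps all other device variables at ordinary values. It lets the engine descend until its wheels reach the final position, and returns the first register.

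The program tunes the engines in the order $r=1,\dots,R$. For engine $r$ put $\delta=\eta2^{-r-d^2-3}$, and treat its banks in order of increasing $|J|$. For each bank the program finds settings $z_J^\tau$ for two values of $\tau$: zero, and $c_J$ rounded toward zero to a multiple of $2^{-3R}$. They will satisfy

$$|L_J(z_J^\tau)-(1+\xi_{J,0})\tau|\le4\delta\,2^{d(|J|-1)}.\tag{6}$$

Choose $v\in J$. Set the other variables of $J$ to 1 and all engine variables outside $J$ to 0. Give each bank $J'\subsetneq J$ its setting $z^0_{J'}$. By (5), a query on $x_v$ provides a sign oracle for

$$L(z)=\Big(L_J(z)+\sum_{J':\,v\in J'\subsetneq J}L_{J'}(z^0_{J'})\Big)\Big/(1+\xi_{J,0}).$$

By (6) for smaller sets, this form is admissible. Property 3 gives $z_J^\tau$ with $|L(z_J^\tau)-\tau|\le3\delta$. The sum has fewer than $2^{d-1}$ summands, so (6) follows by induction. The right side of (6) is at most $\eta2^{-r-1}$, and $|\xi_{J,0}|\le\eta$. Hence the settings for the rounded $c_J$ make (5) satisfy (3). With these settings, a run of engine $r$ performs $2^r$ steps of the Turing machine.

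We must account for the scans. While engine $r$ is being tuned, a scan takes $2^r\mathrm{poly}(R)$ machine steps. For $r=1$ the program performs it directly. For $r>1$ it uses polynomially many successive runs of engine $r-1$, which is already tuned, passing the configuration from each run to the next. So the program makes only polynomially many operations and calls.

Finally the program runs engine $R$ on the configuration that evaluates $\Phi$, and outputs the answer.

By inserting dummy calls, we may fix the number and kinds of calls in advance. The computations between calls are Boolean circuits of polynomial size. The random bits are drawn beforehand and inserted as constants.

*Step 3. The controller.* We now make steepest descent execute the program. Write the program as a list of instructions. Instruction $i$ has a variable $y_i\in\{0,1,*\}$, initially $*$. The device variables have arbitrary fixed initial values. The *time* is $i$ if exactly $y_1,\dots,y_i$ differ from $*$.

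Every instruction other than a *read* has a *rule*, which gives $y_i$ as a Boolean function of at most two earlier $y$-variables. The rule may be a constant. An instruction may also carry *soft* or *hard conditions*. A condition requires a device variable to equal a constant or some $y_j$ with $j\le i$. A read of $x_v$ has the single hard condition $x_v=y_i$, and is followed by an instruction with rule $y_{i+1}=y_i$. The last instruction has no conditions and holds the answer.

The control terms charge:

- $100b^2$ for each $y_i=*$;
- a *penalty* $200b^2$ whenever $y_{i-1}=*$ and $y_i\ne*$;
- a penalty $200b^2$ for each violated rule whose variables all differ from $*$;
- a penalty $200b^2$ for each violated hard condition of instruction $i$, provided $y_i\ne*$ and $y_{i+1}=*$;
- $12b$ for each violated soft condition of instruction $i$, under the same proviso.

Conditions referring to a $y_j$ equal to $*$ are not charged. Each charge is a sum of a bounded number of terms whose gates have at most three $y$-variables. The program's random bits and the numbers $u_{J,h}$ affect only payoffs. They are therefore independent of the noise functions in (4), as used above.

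Call a state *legal* if it incurs no penalty. The initial state is legal. The terms of Step 1 and the soft charges sum to at least $-b$ in every state, and to at most $17b^2$ in legal states. Noise changes any cost difference by less than 1. So a move from a legal state to an illegal one increases the cost, and so does a move that decreases the time. Flipping a $y_i$ between 0 and 1 is illegal: it violates its own rule or, for a read, the hard condition or the copying rule.

A legal move that increases the time gains at least $82b^2-1$, while a device move gains at most $18b^2+1$. Thus *steepest descent advances the time whenever this is legal, and otherwise moves only device variables.*

Circuits are evaluated by rules. A call begins with three instructions whose rules are constant:

1. The first prescribes all device variables by soft conditions.
2. The second imposes the same values as hard conditions.
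3. The third repeats the soft conditions, except for the queried variable or the engine being run.

Satisfying a violated soft condition gains at least $12b-4b-2b-1>0$, and violating a satisfied one loses at least as much. So the descent sets all prescribed values during the first instruction. Only then can it advance to the second, and it passes at once to the third. At this time only the exempted variables can move, and no active control term has them as targets.

For a query, the next instruction reads $x_v$. It cannot be entered while $x_v=*$. Both moves of $x_v$ away from $*$ gain at least $4b-2b-1>0$. Steepest descent takes the cheaper value, which is then read.

For a run, the next instruction has the final wheel position as its hard conditions. Moving an engine variable to $*$ increases the cost, so the engine descends on (5) until its wheels are final. Then the time advances, and the following instructions read the register before any further device move.

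The descent therefore executes the program. After the last instruction no $y$-variable changes.

*Step 4. Conclusion.* We have excluded polynomially many events, each of probability at most $2^{-2R}$. So, with probability at least $1-2^{-R}$, the last run makes at least $2^R$ swaps and the last $y$-variable holds the truth value of $\Phi$. Its site for the value 1 is the site required in Theorem 2.

For Theorem 1, fix $\Phi$ and the noise law, and let $R$ grow. By averaging, some fixed choice of the $u_{J,h}$ and the random bits succeeds with probability at least $1-2^{-R}$ over the noise alone. Since $m+n$ is polynomial in $R$, the theorem follows. ∎

We turn to several criteria. The upper bound uses the rank method of [11, 12], adapted to client assignments that depend on the random costs.

**Theorem 3.** *Let the entries of $A\in[0,3]^{m\times n\times s}$ be independent with densities at most $\phi$. The expected length of the longest Pareto descent is at most $2^{O(\sqrt m)}(ns)^2\phi$.*

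**Proof.** A Pareto descent strictly decreases $f=\sum_kf_k$, which is a scalar median objective with $\nu=ns$ clients. Almost surely all entries are distinct. Let $y(t)\in\{0,1\}^{m\times\nu}$ indicate the entries used by $t$.

For a descent $t^0,\dots,t^l$, let $V$ be the set of sites that are opened or closed. Let $\rho$ be the affine dimension of $\{y(t^0),\dots,y(t^l)\}$. We claim that $|V|\le3\rho$, and prove it by splitting $V$ into three parts.

- When $i\in V\setminus t^0$ is first opened, some client $j$ moves to it. Coordinate $(i,j)$ is then nonzero for the first time. These times are distinct, so we obtain a triangular minor, and $|V\setminus t^0|\le\rho$.
- We have $|t^0\setminus t^l|=|t^l\setminus t^0|\le\rho$.
- When $i\in V\cap t^0\cap t^l$ is last opened, some client $j$ moves to it from a more expensive site $i'$. Coordinate $(i',j)$ is 1 just before this swap and 0 ever after. We again obtain a triangular minor, so this part has at most $\rho$ elements.

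Put $q=\lceil\sqrt m\rceil\ge2$. Cut a descent into segments, ending each as soon as its set $V$ has at least $3q$ elements. Every segment has at most $2^{3q}$ swaps and $|V|\le3q+1$. Let $\Delta$ be the least decrease of $f$ over all possible complete segments, with $\Delta=\infty$ if there are none.

Suppose $\Delta\le\delta$. By the claim, there are a solution $t^0$ and $q$ solutions $t$ agreeing with it outside $V$ such that $0\le f(t^0)-f(t)\le\delta$. Moreover, the vectors $y(t^0)-y(t)$ have a nonsingular minor on some $q$ coordinates. There are at most

$$2^m(m+1)^{3q+1}2^{(3q+1)q}(m\nu)^q$$

choices of these solutions and coordinates. Fix a choice, and condition on the other entries. At most $m^q$ possibilities remain for the orders of the entries within the columns. For each of them the $q$ cost differences are affine in the chosen entries, with an integer matrix. If this matrix is nonsingular, the affine values all lie in $[0,\delta]$ with probability at most $(\phi\delta)^q$.

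Hence $\Pr(\Delta\le\delta)\le(\Gamma\delta)^q$ with $\Gamma=2^{O(\sqrt m)}\nu\phi$. Integration gives $\mathbf E(1/\Delta)\le2\Gamma$. Every descent has length at most $2^{3q}(1+3\nu/\Delta)$, and the theorem follows. ∎

**Theorem 4.** *For infinitely many $m$ there are $n=O(m)$, $p$, $A\in[1,2]^{m\times n\times2}$ and a solution $t^0$ with the following property. If the entries of $A'$ are independent and uniform on $[-1/30,1/30]$, then with probability $1-2^{-\Omega(m)}$ some lexicographic descent for $A+A'$ from $t^0$ has length $2^{\Omega(m)}$.*

**Proof.** We use costs in $[0,10]$ and noise on $[-1/3,1/3]$, and rescale at the end. Unspecified costs equal 10. Take a site $o$, and two sites for each of the binary variables $u$, $v$ and $x_{b,h}$, where $b\in\{0,1\}$ and $h\le2K$. Thus $m=8K+5$. Put $p=4K+3$. Our descent keeps $o$ and one site of each variable open. It starts at $u=0$, $v=1$, $x=0$.

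In criterion 2, a client with cost 0 at two sites and cost 5 at $o$ penalizes one combination of values of two variables. A pair of such clients penalizes an equality or an inequality. For each $(b,h)$, use one pair to favour $x_{b,h}=0$ when $v=b$ and $x_{b,h}=1$ when $v\ne b$. Use $8K$ pairs to favour $v=u$. Thus $n=24K$.

Satisfying a pair gains at least $11/3$, and violating one loses at most $19/3$. So moving any $x_{b,h}$ to its favoured value decreases $f_2$. Moving $v$ to $u$ also decreases $f_2$, because $8K\cdot11>4K\cdot19$.

In criterion 1, assign to each $(b,h)$ a client with cost 0 at the site $u=1-b$ and cost 1 at both sites of $x_{b,h}$. The other clients have cost 0 at $o$. When $u=b$,

$$f_1=S_b(x_b)=C_b+\sum_{h\le2K}w_{b,h}(2x_{b,h}-1).$$

This does not depend on $v$ or $x_{1-b}$. The $w_{b,h}$ are independent, each being half the difference of two perturbations.

From a state with $u=b$ and $v=1-b$, we can change $x_{1-b}$ to any word. First change the required ones to zeros, then flip $v$, and then change the required zeros to ones. Each swap preserves $f_1$ and decreases $f_2$. If now $S_{1-b}(x_{1-b})<S_b(x_b)$, flipping $u$ decreases $f_1$. We then reach a state of the same kind with $1-b$ in place of $b$. It remains to find a long decreasing sequence of values taken alternately by $S_0$ and $S_1$.

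We have $\mathbf E\cos(2\omega w_{b,h})=(3\sin(\omega/3)/\omega)^2$, so (1) holds. Also $\mathbf E|w_{b,h}|=1/9$ and $\mathbf EC_b=\mathbf ES_0(0)$. By Property 1 and Hoeffding's inequality, with probability $1-2^{-\Omega(m)}$ both vectors $(w_{b,h})_{h\le K}$ are spread, and

$$|C_b-S_0(0)|\le K/20,\qquad\sum_{h>K}|w_{b,h}|\ge K/10.$$

Choose the last $K$ bits so that their contribution, added to $C_b$, is within $1/3$ of $S_0(0)$. The first $K$ bits then give a value of $S_b$ in every interval of length $2^{-3R}$ inside $[S_0(0)-1,S_0(0))$. Visit $2^{3R}$ disjoint such intervals in decreasing order. Since $R=\Omega(m)$, this proves the theorem. ∎

## 5. Corollaries

The first corollary follows from Theorem 2, because the digits of uniform noise can be generated as they are requested.

**Corollary 1.** *Let $A'$ be uniform $\varepsilon$-noise, with $\varepsilon$ as in Theorem 2. Suppose that a randomized polynomial-time algorithm, given any rational $A\in[1,2]^{m\times n}$, the number $p$ and access to the digits of $A'/\varepsilon$, finds the outcome of steepest descent from the greedy solution with probability at least $3/4$. Then $\mathrm{BPP}=\mathrm{PSPACE}$.*

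**Corollary 2.** *With a smaller $c$ and probability $1-o(1)$, the bound on the number of swaps in Theorem 1 also holds for a uniformly random initial solution.*

**Proof.** To the $m_0$ sites of the construction add idle sites, all of whose costs are 2, until there are $m_0^3$ sites. A random solution contains only idle sites with probability at least $1-1/m_0$. The first swap opens $o$, after which idle sites serve nobody. By the estimates in Property 5, the next $p-1$ swaps close idle sites and open the greedy choices. The descent thus reaches $t^0$ and continues as before. ∎

There are at most $2^m$ solutions, so Theorems 3 and 4 give the following.

**Corollary 3.** *Let $s=2$ and $n\le3m$, with costs in $[1,2]$ and uniform noise on $[-1/30,1/30]$. In the worst case, the expected length of the longest descent is $2^{O(\sqrt m)}$ for the Pareto principle. For the lexicographic principle it is $2^{\Theta(m)}$ for infinitely many $m$.*

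## 6. Examples

The first example shows that "with high probability" in Theorem 1 cannot be replaced by "for all small perturbations", the quantifier used in [1].

**Example 1.** Given $A\in[1,2]^{m\times n}$, let $A'$ round each entry to the nearest multiple of $\varepsilon$. Every improving swap then gains at least $\varepsilon$, so every descent has length $O(n/\varepsilon)$.

The other two examples illustrate Properties 4 and 5.

**Example 2.** For $r=1$ the wheels pass through the positions

$$(0,0),\ (1,0),\ (1,1),\ (1,2),\ (2,2),\ (2,3),\ (2,4).$$

The corresponding lags are $(2,0),(1,2),(1,1),(1,0),(0,2),(0,1),(0,0)$. The second wheel completes one cycle of phases, and $\Psi$ is applied twice.

**Example 3.** A term with one gate variable has nine client types. Six of them always pay 1. If the term is active, the other three pay $2$, $2$ and $3+F(x_u)$, for a total of $13+F(x_u)$. If it is inactive, they pay $7/3$ each, for a total of 13. In that case no site of the target serves these clients, so its three values remain exactly tied for them after perturbation.

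## 7. Conclusions

On suitable metric instances, i.i.d. mean-zero noise of small constant size leaves greedy initialization followed by steepest descent both slow and hard to predict. The closest earlier construction [14] uses subset sums chosen by someone who knows the noise. Here the descent finds them itself. For several criteria, persistent ties allow lexicographic descents of length $2^{\Omega(m)}$, although Pareto descents obey a subexponential bound.

The instances are specially constructed, and we have not optimized the small exponent $c$. Theorems 1 and 2 do not cover other pivot rules or perturbations of Euclidean coordinates. Theorem 2 concerns the local optimum that steepest descent reaches, and does not show that finding some local optimum is hard. The descent in Theorem 4, unlike that in Theorem 1, is chosen with knowledge of the noise.
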